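# Adaptive Disk Polyspectrum: A Linear-Size Rotation Invariant with Fast, Stable Inversion for Every Image

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective disk bispectrum of Myers Lantow and Miolane represents an image with $m$ disk harmonic coefficients by $O(m)$ rotation invariants. It can be inverted when a prescribed chain of coefficients does not vanish, and its inverse amplifies errors without bound near the excluded images. We remove both restrictions while keeping the linear size. Our descriptor, the *Adaptive Disk Polyspectrum* (ADP), has $O(m)$ entries, is 1-Lipschitz, and is computed in nearly linear time. We give a nearly linear-time algorithm that recovers *every* bandlimited image, up to rotation, from an arbitrarily perturbed copy of its ADP. The expected error is at most $(\log m)^{O(1)}$ times the perturbation, plus a chosen numerical tolerance. No 1-Lipschitz invariant of any size can reduce this factor below order $\sqrt{\log m}$.

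## 1 Introduction

An invariant descriptor is most useful when the signal can be recovered from it. For translations, the classical bispectrum allows this through a recursion on frequencies [3]. For rotations of images, Zhao and Singer [2] introduced the disk bispectrum, which has far more entries than the image has coefficients.

Myers Lantow and Miolane [1] showed that $O(m)$ of these entries suffice. Their main theorem inverts this selective disk bispectrum (SDB) in time $O(m+L^3)$ for an $L\times L$ image. It assumes that the first radial coefficient $a_{n,1}$ is nonzero at every angular frequency $0\le n<N_m$.

Two gaps remain. First, the assumption excludes every image with a nontrivial rotational symmetry. Second, the inverse is unstable: as $a_{1,1}\to0$, very different images acquire nearly equal descriptors. Choosing other bispectrum entries cannot close these gaps, because the full bispectrum is itself incomplete (Sec. 2). We therefore let the image determine which products of coefficients are recorded.

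**Contributions.**

- **Inversion for every image (main result).** Theorem 1 inverts the ADP with no assumption on the coefficients. The algorithm runs in nearly linear time and amplifies any perturbation by at most a polylogarithmic factor.
- **Linear size.** The ADP has $O(m)$ entries, with no logarithmic overhead, and is computed in nearly linear time (Proposition 1).
- **Quantitative completeness.** Distances between descriptors match distances between optimally aligned images up to a polylogarithmic factor (Theorem 2). Some power of the logarithm is necessary (Proposition 3).

## 2 Background

**Disk Harmonics.** An image is a real function $f=\sum a_{n,k}\psi_{n,k}$ on the disk. The sum runs over the $m$ disk harmonics within a bandlimit $\lambda$, indexed by $|n|\le N_m$ and $k\le K_n$. Negative frequencies are determined by positive ones. We therefore work with the *columns* $x_0=(a_{0,k})_k$ and $x_n=\sqrt2\,(a_{n,k})_k$ for $n\ge1$, so that $\|f\|^2=\sum_n\|x_n\|^2$.

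Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and let $|\theta|_{\mathbb T}$ be the distance to the nearest integer. The rotation $R_\theta$ multiplies $x_n$ by $\mathrm e(n\theta)$. We measure errors by
$$\operatorname{dist}(f,f')=\min_\theta\|f-R_\theta f'\|.$$

**Conventions.** The column $x_0$ is invariant, so we copy it into the descriptor and omit it from the analysis. Since $N_m,K_n=O(\lambda)$ and $m\asymp\lambda^2$, zero padding lets us take $x=(x_1,\dots,x_N)$ with $x_n\in\mathbb C^N$. Here $N$ is a sufficiently large power of two with $N^2=O(m)$. Put $r_n=\|x_n\|$, and for $\phi\in\mathbb T^N$ put $x^\phi=(\mathrm e(\phi_n)x_n)_n$.

Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $X\le C(\log N)^CY$ for an absolute constant $C$. An expectation over a finite set is its uniform average. Running times count real arithmetic operations, rounding and elementary functions.

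Let $\operatorname{ph}z=z/|z|$, with $\operatorname{ph}0=1$. The triangle inequality gives
$$|z|\,|\operatorname{ph}z-\operatorname{ph}z'|\le2|z-z'|.\tag{1}$$

**Relations.** A *relation* is a vector $q\in\mathbb Z^N$ with $\sum_n nq_n=0$. A product of phases, one from each column, is rotation invariant when its exponents form a relation. The bispectrum uses only relations of the form $n_1+n_2=n_3$, and these do not suffice. Every image supported on the frequencies $\pm2,\pm3$ has zero bispectrum, although the invariant $a_{2,1}^3\,\overline{a_{3,1}}^{\,2}$ can take any value.

## 3 Related Works

| Descriptor | Size | Proved complete for | Error amplification of the inverse |
|---|---|---|---|
| All invariants of degree at most three [2, 4] | $O(m^3/N_m)$ | no zero column | unbounded |
| SDB [1] | $O(m)$ | $a_{n,1}\ne0$ for $n<N_m$ | unbounded |
| Generic max filter bank [13] | $O(L^3)$ | all images | finite |
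| ADP (this paper) | $O(m)$ | all images | $(\log m)^{O(1)}$, in nearly linear time |

**Bispectra and moments.** Ma et al. [4] proved completeness of the invariants of degree at most three when no column vanishes. Selective bispectra for other groups appear in [5, 6], and linear sketches of high-order spectra of generic signals in [7]. Karella et al. [8] construct minimal rotation invariants that require a nonzero reference moment or a known support.

**Invariants for all inputs.** Complete invariants of linear size are given in [9] for cyclic groups and in [10] for many other actions. Bi-Lipschitz invariants exist for every compact orthogonal group [11]. The closest stability result is due to Qaddura [13], who shows that $O(L^3)$ generic max filters [12] are bi-Lipschitz for the present action. These works do not supply a polylogarithmic stability bound or a fast inversion for disk images.

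**Borrowed techniques.** Our radial part adapts phase retrieval by polarization on an expander [14], with pruning as in [15]. Pivot selection combines exponential scalings [16] with greedy dissociated sets [17]. Fading out an unstable choice follows the idea of weighted frames [18]. The lattice step uses the walk argument for primitive partition identities [19], Ajtai's nearly orthogonal sublattices [20], Kitaev's phase estimation [21] and Håstad's transference theorem [22]. Proposition 3 applies the flat torus argument of Khot and Naor [23].

## 4 Theory: The Adaptive Disk Polyspectrum and Its Inversion

The ADP has two parts. The radial part determines each column up to its own phase, and the angular part ties these phases together. The random parameters of the construction are drawn once. With probability $1-o(1)$ they work for all images simultaneously. Proofs are in Appendices A–D.

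**Lemma 1 (Spreading).** *Let $N\le d\le N^3$, and let $M,T$ be at least $d$ and at most $\tilde O(d)$. There is a linear map $F:\mathbb C^M\to\mathbb C^T$ with $\|F\|^2\lesssim T$ such that every $d$-sparse $v$ has $|(Fv)_k|\ge\|v\|$ for all but $11d$ indices $k$. Both $F$ and $F^*$ can be applied in time $\tilde O(d)$.*

**Radial part.** Take $F'$ from Lemma 1 with $d=M=N$ and $T'=4400N$ rows. Fix a $d_0$-regular graph on these rows, with $d_0$ constant, whose nontrivial eigenvalues have modulus at most $d_0/10$ [27]. For $v\in\mathbb C^N$ and $z=F'v$, define
$$\Pi(v)=\Big(\|v\|,\ \Big(\frac{|z_k|}{\sqrt{T'}}\Big)_k,\ \Big(\frac{\min(|z_k|,|z_{k'}|)\operatorname{ph}(z_k\overline{z_{k'}})}{\sqrt{T'}}\Big)_{kk'\text{ an edge}}\Big).$$

**Charts.** Put $s_0=2\log_2N$ and $\gamma=1/(200s_0)$. Split $\{1,\dots,N\}$ into $J$ equal *classes*, where $J\lesssim1$ is a power of two fixed below. We use $J+1$ *families* of charts:

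- one *local* family per class, with frequency set $V$ equal to that class and $s=s_0$;
- one *global* family, with $V=\{1,\dots,N\}$ and $s=Js_0$.

A *chart* $t$ is a vector of positive multipliers $(\mu_{t,n})_{n\in V}$. Given $x$, it assigns the weights $w_n=\mu_{t,n}r_n$ and selects *pivots* $p_1,p_2,\dots$ as follows. Let $U_i$ consist of those $n\in V$ that are not $\{0,\pm1\}$-combinations of the pivots among $p_1,\dots,p_{i-1}$ in the class of $n$. While $U_i\neq\emptyset$, let $p_i$ be its smallest element of maximal weight. Write
$$W_i=w_{p_i},\qquad \sigma_i^2=\sum_{n\in U_i}r_n^2 .$$
Both sequences are nonincreasing. If a class contains $k$ pivots, their subset sums are distinct, so $2^k\le kN+1$. Hence a chart has at most $s$ pivots.

Let $i(n)$ be the last $i$ with $n\in U_i$. By a fixed rule depending only on $p_1,\dots,p_{i(n)}$, write
$$n=\sum_{j\le i(n)}\varepsilon_{nj}p_j,\qquad\varepsilon_{nj}\in\{0,\pm1\},$$
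using only pivots in the class of $n$. Let $q(t,n)$ be the relation defined by $\langle q(t,n),\phi\rangle=\phi_n-\sum_j\varepsilon_{nj}\phi_{p_j}$.

Let $\mathcal G=\{2^{-a/s}:a=0,1,\dots,s\log_2(2N)\}$. For $j\ge2$, let $\rho_j$ be the least $\rho\in\mathcal G$ with $\rho W_{j-1}\ge W_j$. The *type at depth $i$* is $(p_1,\dots,p_i,\rho_2,\dots,\rho_i)$. The *margin* $g_i=g_{t,i}$ is the minimum of the numbers
$$W_i,\qquad W_j-w_n\ \ (j\le i,\ n\in U_j\setminus\{p_j\}),\qquad|W_j-\rho W_{j-1}|\ \ (2\le j\le i,\ \rho\in\mathcal G).\tag2$$
If there is no $i$-th pivot, the type is empty and $g_i=0$.

**Lemma 2 (Good charts).** *Let $T$ be the least power of two above $C|V|s^2\gamma^{-8}$, for a suitable constant $C$. There are $G\lesssim1$ and $T$ charts such that:*

1. *$\mathbb E_t\,\mu_{t,n}^2\lesssim1$ for every $n\in V$;*
2. *for every $x$, all but $\gamma^4T$ charts are **good**, meaning that $g_i\ge\max(W_i,\sigma_i)/G$ at every pivot.*

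**Relations among pivots.** Put $c_{ij}=\prod_{j<a\le i}\rho_a$. Either one factor equals $1/(2N)$, or every factor is within $2^{1/s}$ of the corresponding ratio of weights. Thus, when $W_i>0$,
$$W_i/W_j\le c_{ij}\le\max\{2W_i/W_j,\ 1/(2N)\}.\tag3$$
For a relation supported on $p_1,\dots,p_i$, let $\|q\|_{(i)}=\sum_{j\le i}c_{ij}|q_{p_j}|$. For $R\in\{1,2,4,\dots,2N\}$, let $\mathcal L_{i,R}$ be the lattice generated by such relations with $\|q\|_{(i)}\le R$.

**Lemma 3 (Decodable lists).** *From the type at depth $i$ one can compute, in time $\tilde O(N)$, a list $\mathcal B_{i,R}\subset\mathcal L_{i,R}$ of $s^{O(1)}$ relations with $\|q\|_{(i)}\lesssim R$. A deterministic $\tilde O(1)$-time procedure maps any data $(\beta_q)_{q\in\mathcal B_{i,R}}$ to pivot phases $\psi$, with the following guarantee. If $|\beta_q-\langle q,\phi\rangle|_{\mathbb T}\le\zeta\le1/(16s)$ on the list, there is a real linear functional $\Lambda$ such that*
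$$\langle q,\psi-\phi\rangle\equiv\Lambda(q)\pmod 1,\qquad|\Lambda(q)|\le\zeta\|q\|_{(i)}/R\qquad(q\in\mathcal L_{i,R}).$$

We pad the lists of each family to a common length with the zero relation.

**Cells.** Let $K$ be the least power of two above $11(Js_0+1)N\gamma^{-4}$, and take $F:\mathbb C^N\to\mathbb C^K$ from Lemma 1 with $d=N$. We call its output indices *slices*. Put
$$u_{n,k}=\operatorname{ph}(Fx_n)_k,\qquad\chi_{n,k}=\min\{1,|(Fx_n)_k|/r_n\},$$
with $\chi_{n,k}=1$ if $r_n=0$. For each $n$, all but $11N$ of the *gates* $\chi_{n,k}$ equal 1. For a relation $q$, let $u_k^q=\prod_nu_{n,k}^{q_n}$ and $\chi_k^q=\min_{q_n\ne0}\chi_{n,k}$, with $\chi_k^0=1$.

Each family partitions the slices into equal *bundles*. A *cell* has a fixed bundle $b$ and its own fixed offsets $\alpha_k\in[0,1/4]$ for $k\in b$. It carries a relation $q$ and an amplitude $a\ge0$, both depending on $x$. Its content is $aZ^q(x)$, where
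$$Z^q(x)=(\Theta_ku_k^q)_{k\in b},\qquad\Theta_k=\min\Big\{\chi_k^q,\ \Big(\kappa+\chi_k^q+\alpha_k-\max_{k'\in b}(\chi_{k'}^q+\alpha_{k'})\Big)_+\Big\}.$$
The parameter $\kappa\le1/4$ is fixed in Lemma 4. A cell is *open* if some $\chi_k^q\ge1/2$. In an open cell, the slice attaining the maximum has $\Theta_k=\kappa$.

*Pivot cells.* Every family has one cell for each chart $t$, bundle $b$, depth $i\le s$, scale $R$ and position in $\mathcal B_{i,R}$. The cell carries the listed relation with amplitude $g_{t,i}/R$.

*Column cells.* These occur only in local families, where we use $T=2^h$ charts and $T$ bundles. Identify both sets with the field $\mathbb F_T$, and label the frequencies $n\in V$ by distinct nonzero elements $\bar n$. For each *level* $0\le\ell\le h$, fix an additive subgroup $H_\ell$ of index $2^\ell$ and put
$$\Omega_{n,\ell}=\{(t,b):b-t\bar n\in H_\ell\}.$$
These are the positions available to column $n$ at level $\ell$. A column moves to a lower level, and so to more positions, when too many of its positions are unusable. Precisely, with $B=\sqrt{8s_0}\,G/\gamma$, define its *shortfall*
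$$D_{n,\ell}=\mathbb E_{(t,b)\in\Omega_{n,\ell}}\mathbb E_{k\in b}\Big[r_n-\min\{r_n,B2^{-\ell/2}g_{t,i(n)}\}\min_{j\le i(n)}\chi_{p_j,k}\Big]\tag4$$
and its *demand*
$$d_{n,h}=\gamma r_n,\qquad d_{n,\ell}=(D_{n,\ell+1}-\gamma r_n)_+\quad(\ell<h).$$

There is one cell for each $(t,b,\ell)$. Column $n$ *bids* $\min\{g_{t,i(n)},2^{\ell/2}d_{n,\ell}\}$ for it if $(t,b)\in\Omega_{n,\ell}$, and bids zero otherwise. The highest bidder $n$ wins, with ties going to the smallest index. The cell carries $q(t,n)$, and its amplitude is the highest bid minus the second highest.

A local family has $(N/J)^2(\log N)^{O(1)}$ cells, where the last factor does not involve $J$. Fix $J\lesssim1$ so that all local families together have at most $N^2$ cells. Give the global family the largest power-of-two number of bundles for which it too has at most $N^2$ cells. In every family, the numbers of charts and bundles are then within polylogarithmic factors of $N$, and bundles have size $\tilde O(1)$.

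Let $\Psi(x)$ be the concatenation of all cell contents, divided by $N$. It has $\tilde O(N^2)$ entries, but few are nonzero.

**Lemma 4 (Sparsity).** *There are offsets and $\kappa\gtrsim1$ such that $\Psi(x)$ has at most $34N^2$ nonzero entries for every $x$.*

Apply Lemma 1 with $d=34N^2$ and $22d$ rows, padding $\Psi$ if necessary, and divide by $\sqrt{11d}$. This gives a matrix $S$ with $\|S\|\lesssim1$ and $\|Sw\|\ge\|w\|$ for all $34N^2$-sparse $w$.

**Definition 1 (Adaptive Disk Polyspectrum).** *The ADP of $f$ is*
$$\Phi(f)=c_m\big(x_0,\ \Pi(x_1),\dots,\Pi(x_N),\ S\Psi(x)\big),$$
*where $c_m\gtrsim1$ is the normalization in Proposition 2.*

**Proposition 1 (Complexity of the ADP).** *The ADP has $O(m)$ real entries and is computed from the disk harmonic coefficients in time $\tilde O(m)$.*

**Proposition 2 (Lipschitz invariance).** *One can choose $c_m\gtrsim1$ so that $\|\Phi(f)-\Phi(f')\|\le\operatorname{dist}(f,f')$ for all images $f,f'$.*

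**Theorem 1 (Inversion).** *There are $A=(\log m)^{O(1)}$ and a randomized algorithm with the following property. Given any vector $y$ and a tolerance $0<\xi<1/2$, it returns in time $\tilde O(m\log(1/\xi))$ the coefficients of an image $\hat f$ such that, for every image $f$ within the bandlimit,*
$$\mathbb E\operatorname{dist}(\hat f,f)\le A\,\|y-\Phi(f)\|+\xi\|f\|.$$

The expectation is over the algorithm's own randomness only, so the image and the perturbation may be adversarial. The algorithm has four steps.

1. Recover each column up to a phase from the radial part.
2. Recompute all pivots, amplitudes and gates, which do not depend on those phases. Undo $S$ by least squares on the resulting support.
3. Within each class, decode the pivots of one chart and propagate their phases through the column cells.
4. Align the classes using the pivots of one global chart.

The tolerance comes only from iterative least squares. Exact solvers give $\xi=0$ in polynomial time. Including the disk harmonic transform, the time is $O(L^3)$, as in [1], even for $\xi=2^{-\sqrt L}$.

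**Theorem 2 (Complete Invariance).** *For all images $f,f'$ within the bandlimit,*
$$A^{-1}\operatorname{dist}(f,f')\le\|\Phi(f)-\Phi(f')\|\le\operatorname{dist}(f,f').$$

For the lower bound, run the algorithm on $y=\Phi(f')$, apply Theorem 1 to both images, and let $\xi\to0$.

### 4.1 Limits on Size and Stability

The space of orbits contains an open subset of $\mathbb R^{m-1}$, so every continuous complete invariant has at least $m-1$ real entries. The amplification factor must also grow with $m$.

**Proposition 3 (Lower bound).** *If a map $\Phi$ into any Hilbert space satisfies the inequalities of Theorem 2, then $A\ge c\sqrt{\log m}$ for an absolute $c>0$.*

## 5 Conclusion

A linear number of rotation invariants suffices to recover every bandlimited image quickly and stably. The size is optimal up to a constant factor. The running time and the error amplification are optimal up to powers of $\log m$.

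**Limitations.** Our constants and logarithmic exponents are large, and we report no experiments. For well-conditioned images, the SDB remains much simpler. The ADP is not polynomial, so the bias correction used in [1] for multi-reference alignment does not carry over. We do not know whether $A=O(\sqrt{\log m})$ is attainable with this size and running time.

## Appendix A. Proofs for the Construction

### Proof of Lemma 1

Pad $M$ to a power of two. Let $F_0$ stack blocks $HD_j$, where $H$ is the $\pm1$ Hadamard matrix and the $D_j$ are independent standard Gaussian diagonal matrices.

We use [24, Theorem 1.1]. Fix a 1-Lipschitz function $\varphi$ and take $C\epsilon^{-2}\log^5(M/\epsilon)\log(1/\delta)$ blocks. With probability $1-\delta$, the average of $\varphi$ over the entries of $F_0v$ is within $\epsilon$ of its standard Gaussian mean for every real unit vector $v$.

Take $\varphi=\min(|\cdot|,1)$, whose Gaussian mean exceeds $0.63$, with $\epsilon=0.03$ and $\delta=1/N$. At least half the entries then have modulus at least $1/5$. For complex unit $v$, considering the real or imaginary part gives the same conclusion with $1/8$.

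Let each of the $T$ rows of $\Gamma$ be an independent Gaussian combination of $\lceil\log_2d\rceil$ uniformly random coordinates. With probability $1-O(1/N)$, all Gaussians used and all column counts of $\Gamma$ are $\tilde O(1)$. Then $\|\Gamma F_0\|^2\le Q^2T$ for some $Q\lesssim1$. Enlarge $Q$ to exceed $M/d$, $T/d$ and a large constant.

Given $F_0$ and a unit vector $v$, the entries of $\Gamma F_0v$ are independent. Each has modulus below $2Q^{-4}$ with probability at most $1/d+O(Q^{-4})=O(Q^{-4})$. Hence at least $10d$ entries are this small with probability at most $Q^{-20d}$.

The $d$-sparse unit vectors have a $Q^{-7}$-net of size at most $(eQ)^d(3Q^7)^{2d}\le Q^{18d}$, so a union bound covers the net. Moving from a net point to a nearby $v$ changes at most $TQ^{2-14+8}\le d$ entries by more than $Q^{-4}$. Take $F=Q^4\Gamma F_0$. ∎

### Proof of Lemma 2

Take $\mu_{t,n}^2=\min(1/E_{t,n},T)$ with independent standard exponentials $E_{t,n}$. This variable has mean at most $1+\ln T$. Chernoff's bound, applied to the $[0,1]$-valued variables $\mu_{t,n}^2/T$, proves the first claim. Truncation affects a given chart with probability at most $|V|/T\le\gamma^4/4$.

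Fix $r$ and ignore truncation. The numbers $w_n^{-2}$ are ringing times of independent exponential clocks of rates $r_n^2$. Put $\tau_i=W_i^{-2}$ and $\tau_0=0$. The history up to $\tau_{i-1}$ determines $U_i$, and no clock in $U_i$ has yet rung. Therefore $\sigma_i^2(\tau_i-\tau_{i-1})$ is conditionally standard exponential. The wait from $\tau_i$ to the next ring in $U_i$ is exponential of rate at most $\sigma_i^2$.

Let $0<a<1$. Outside an event of probability $O(as^3)$, every $i$ with $\sigma_i>0$ satisfies the following:

- $\sigma_i^2(\tau_i-\tau_{i-1})\le1/a$;
- the wait after $\tau_i$ is at least $a/\sigma_i^2$;
- $|\tau_i-\rho^{-2}\tau_{i-1}|\ge a/\sigma_i^2$ for all $\rho\in\mathcal G$.

Since $\sigma_i$ is nonincreasing, the first condition gives $\sigma_i^2\tau_i\le s/a$, that is, $W_i\ge\sigma_i\sqrt{a/s}$. The other two gaps are then at least $(a^2/s)\tau_i$. Taking inverse square roots, every term of (2) with index $j$ is at least $a^2W_j/(4s)$. The chart is thus good with $G=4(s/a)^3$; depths with $\sigma_i=0$ satisfy the condition trivially. Choose $a\gtrsim1$ so that the exceptional probability is at most $\gamma^4/4$.

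It remains to treat all $r$ at once. Goodness is a Boolean combination of $N^{O(s)}$ polynomial inequalities of degree at most four in $(r,\mu)$. By [25], sets with $k$ real parameters defined by $P$ inequalities of bounded degree have VC dimension $O(k\log P)$. Here this is $O(|V|s^2)$. The Vapnik–Chervonenkis inequality shows that, with probability $1-1/N$, the fraction of bad charts is within $\gamma^4/2$ of its expectation for every $r$. ∎

### Proof of Lemma 3

**Generators.** Form a graph on $\{-N+1,\dots,N\}$ with edges $y\to y\pm p_j$ of length $c_{ij}$. Every relation $q$ is realized by a closed walk from $0$ having $|q_{p_j}|$ steps equal to $\operatorname{sign}(q_{p_j})p_j$. To construct it, take a remaining positive step when the position is at most $0$, and a remaining negative step otherwise.

Cutting this walk at repeated vertices gives a fact needed later:

> (∗) Every relation is a sum, without cancellation in any coordinate, of relations with $\|q\|_1\le2N$.

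Compute a shortest-path tree from $0$, and let $\pi(y)$ be the vector of signed step counts on the tree path to $y$. Each edge $y\to y'$ in the component of $0$ gives the relation $\pi(y)+\text{step}-\pi(y')$. Keep those of norm at most $R$. The edges of a closed walk from $0$ of length at most $R$ are all kept, and their relations telescope. The kept relations therefore generate $\mathcal L=\mathcal L_{i,R}$.

There are $O(sN)$ generators, with entries $O(N)$. Inserting them one at a time into a Hermite normal form [26] gives a basis $b_1,\dots,b_d$ of $\mathcal L$, with $d<s$, in time $\tilde O(N)$. Also select $d$ linearly independent generators.

**The list.** Use the Euclidean norm $(\sum_jc_{ij}^2q_{p_j}^2)^{1/2}$, which lies between $\|q\|_{(i)}/\sqrt s$ and $\|q\|_{(i)}$. Scale an orthonormal basis of $\operatorname{span}\mathcal L$ by $2d^2R$. Round its members to integer combinations $y_1,\dots,y_d$ of the independent generators, with error at most $dR/2$ each. Then $\|y_a\|_{(i)}\lesssim R$, and for real coefficients $t_a$,
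$$\Big\|\sum_at_ay_a\Big\|_{(i)}\ge\big(2d^{3/2}-d/2\big)R\sum_a|t_a|\ge R\sum_a|t_a|.\tag5$$
The sublattice $\mathcal L'$ generated by the $y_a$ has index $I\le\prod_a\|y_a\|_2\le2^{s^{O(1)}}$, since $c_{ij}\ge(2N)^{-s}$.

For $0\le\nu\le\lceil\log_2I\rceil$, let $b_{a,\nu}$ be the representative of $2^\nu b_a$ modulo $\mathcal L'$ whose $y$-coordinates lie in $[0,1)$. The list consists of all $y_a$ and all $b_{a,\nu}$.

**Decoding.** Let $\Lambda_0$ be a linear functional with $\Lambda_0(y_a)\equiv\beta_{y_a}$. Let $\Lambda$ be the unknown functional whose value at $y_a$ is the signed error of $\beta_{y_a}$. By (5), $|\Lambda(q)|\le\zeta\|q\|_{(i)}/R$. The homomorphism
$$\omega(q)=\langle q,\phi\rangle+\Lambda(q)-\Lambda_0(q)\pmod1$$
vanishes on $\mathcal L'$, so its values on $\mathcal L$ are multiples of $1/I$.

The known number $\beta_{b_{a,\nu}}-\Lambda_0(b_{a,\nu})$ is within $(d+1)\zeta\le1/16$ of $2^\nu\omega(b_a)$. Start at the largest $\nu$. At each lower $\nu$, choose the half of the current estimate in $\mathbb T$ that is nearer to the known number. This is always the correct half, so the error halves at each step. Rounding to a multiple of $1/I$ then gives $\omega(b_a)$ exactly. Finally, solve the real linear system $\langle b_a,\psi\rangle=\omega(b_a)+\Lambda_0(b_a)$. ∎

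### Proof of Lemma 4

Let $Q\lesssim1$ be a large integer bounding $K/N$, the bundle sizes, and the length of $\Psi$ divided by $N^2$. Put $\kappa=Q^{-6}$, and draw the offsets independently and uniformly.

Define the *profile* of $x$ to consist of the relation in each cell and all gates rounded down to multiples of $\kappa$. The relations are determined by the types of $\tilde O(N)$ charts and the ordering of the $\tilde O(N)$ numbers $0$, $g_{t,i}$ and $2^{\ell/2}d_{n,\ell}$. This leaves $\exp\tilde O(N)$ possibilities. At most $11N$ gates per column differ from 1. The number of profiles is therefore at most
$$e^{\tilde O(N)}\Big[\binom K{11N}(2/\kappa)^{11N}\Big]^N\le\kappa^{-15N^2}.$$

Fix a profile. The *score* of an entry is its rounded $\chi_k^q$ plus $\alpha_k$. Call an entry *tied* if its score is within $2\kappa$ of an earlier score in its cell. Every nonzero entry except the first in its cell is tied.

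Given all earlier offsets, an entry is tied with probability at most $16Q\kappa$. Hence at least $32N^2$ entries are tied with probability at most
$$\binom{QN^2}{32N^2}(16Q\kappa)^{32N^2}\le\kappa^{16N^2}.$$
Take a union bound over profiles, and recall that there are at most $2N^2$ cells. ∎

### Demands and service

In a local family, say that chart $t$ *serves* a nonzero column $n$ if $t$ is good and the following holds at some level $\ell$. At least half of the $T2^{-\ell}$ cells $(t,b,\ell)$ with $(t,b)\in\Omega_{n,\ell}$ are open, are won by $n$, and have amplitude at least $2^{\ell/2}r_n/(2B)$.

**Lemma 5.** *For every $x$ and every local family:*

1. *at most $\gamma2^\ell$ columns have $d_{n,\ell}>0$;*
2. *every nonzero column is served by all but $13\gamma T$ charts.*

*Proof.* For $n\ne n'$, the map $(t,b)\mapsto(b-t\bar n,b-t\bar n')$ is a bijection. The sets $\Omega_{n,\ell}$ are therefore pairwise independent events of probability $2^{-\ell}$. On each of them, both $t$ and $b$ are uniform. Bessel's inequality gives, for every real function $\varphi$ of $(t,b)$,
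$$\sum_{n\in V}\big(\mathbb E_{\Omega_{n,\ell}}\varphi-\mathbb E\varphi\big)^2\le2^\ell\,\mathbb E\varphi^2.\tag6$$

Let $\varphi(t,b)=1$ if $t$ is bad. Otherwise let it be the fraction of slices in $b$ where some pivot of $t$ has gate below 1. Then $\mathbb E\varphi^2\le\mathbb E\varphi\le2\gamma^4$. If $D_{n,\ell}>\gamma r_n$, one of two cases holds.

- $\mathbb E_{\Omega_{n,\ell}}\varphi>\gamma/2$. By (6), this holds for at most $32\gamma^22^\ell\le\gamma2^\ell/4$ columns.
- More than $\gamma T/2$ good charts have $r_n>B2^{-\ell/2}g_{t,i(n)}$. A good chart satisfies $\sum_{r_n>0}r_n^2/g_{i(n)}^2\le s_0G^2$. By double counting, this case holds for at most $2s_0G^22^\ell/(\gamma B^2)=\gamma2^\ell/4$ columns.

Thus at most $\gamma2^{\ell-1}$ columns have $D_{n,\ell}>\gamma r_n$. Together with $|V|\le\gamma T$, this proves the first claim. It also shows that $D_{n,0}\le\gamma r_n$ for every $n$.

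For a nonzero column, take the largest $\ell$ with $D_{n,\ell}\le2\gamma r_n$. Then $d_{n,\ell}\ge\gamma r_n$. By Markov's inequality, all but a $4\gamma$ fraction of the triples $(t,b,k)$ in (4) satisfy
$$B2^{-\ell/2}g_{t,i(n)}\ge r_n/2,\qquad\min_{j\le i(n)}\chi_{p_j,k}\ge1/2.$$
All but a $\gamma^4$ fraction have $\chi_{n,k}=1$. By the first claim and pairwise independence, another column bids on at most a $\gamma$ fraction of $\Omega_{n,\ell}$. So all but a $6\gamma$ fraction of these cells meet the conditions for service. At most $12\gamma T$ charts have more than half their cells fail, and at most $\gamma^4T$ charts are bad. ∎

### Proof of Proposition 1

The radial part and $S\Psi$ each have $O(N^2)$ entries. All applications of $F'$, $F$ and $S$ together cost $\tilde O(N^2)$.

Each of the $\tilde O(N)$ charts needs time $\tilde O(N)$ for its pivots, margins, lists and table of signed sums, which lie in $[-sN,sN]$. In the same time, we tabulate the averages of $\min_{j\le i}\chi_{p_j,k}$ over every coset of every $H_\ell$. Each shortfall then takes $T$ lookups. By Lemma 5, a local family has at most $\gamma T^2$ positive bids per level. Finally, a cell is evaluated in time $\tilde O(1)$, because its exponents have $\tilde O(1)$ bits. ∎

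## Appendix B. Proof of Lipschitz Invariance

Replacing $x$ by $x^\phi$ preserves $\Pi(x_n)$ and all types, gates and amplitudes. It multiplies the content of a cell carrying $q$ by $\mathrm e(\langle q,\phi\rangle)$. Hence $\Phi$ is rotation invariant.

By (1), $\Pi$ is $\tilde O(1)$-Lipschitz. It remains to prove $\|\Psi(x)-\Psi(x')\|\lesssim\|v\|$, where $v=x-x'$. We treat one family at a time and use primes for quantities computed from $x'$. Put
$$\eta_{n,b}^2=\|v_n\|^2+\sum_{k\in b}|(Fv_n)_k|^2,\qquad\Delta_{t,b}^2=\sum_{n\in V}\mu_{t,n}^2\eta_{n,b}^2.$$
Lemmas 1 and 2 give $\mathbb E_b\eta_{n,b}^2\lesssim\|v_n\|^2$ and $\mathbb E\Delta^2\lesssim\|v\|^2$.

**Margins.** Each linear form in (2) changes by at most $2\Delta$, and the signs of these forms determine the type. If the types at depth $i$ agree, then $|g_i-g_i'|\le2\Delta$. If they differ, both margins are at most $2\Delta$. The same alternatives hold for $g_{i(n)}$, because agreement of types at either $i(n)$ or $i'(n)$ forces $i(n)=i'(n)$.

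**A fixed relation.** Since $r_n\chi_{n,k}=\min(r_n,|(Fx_n)_k|)$, we have $r_n|\chi_{n,k}-\chi'_{n,k}|\le2\eta_{n,b}$ for $k\in b$. Also, $\Theta_k$ is 2-Lipschitz in the supremum norm of the gates and is at most $\chi_k^q$. Together with (1), this gives
$$\|aZ^q(x)-a'Z^q(x')\|\lesssim|a-a'|+a\sum_{q_n\ne0}\frac{|q_n|\,\eta_{n,b}}{r_n}.\tag7$$
The last term is absent when $a=0$. When $a>0$, the columns involved are nonzero.

**Pivot cells.** If the types differ, both amplitudes are at most $2\Delta$. Otherwise (3) gives $a/r_{p_j}\le\mu_{t,p_j}c_{ij}/R$. Since $\|q\|_{(i)}\lesssim R$, the right side of (7) is $\tilde O(\Delta)$.

**Demands.** The bounds on margins and gates, with $g_i\le\mu_{t,p_j}r_{p_j}$ for $j\le i$, give for $\ell<h$
$$|d_{n,\ell}-d'_{n,\ell}|\le3\|v_n\|+4B\,2^{-(\ell+1)/2}\,\mathbb E_{\Omega_{n,\ell+1}}\Delta.$$
By Lemma 5, the left side is nonzero for at most $2\gamma2^\ell$ columns. Summing squares over those columns and applying (6) to $\Delta$ yields
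$$\sum_n|d_{n,\ell}-d'_{n,\ell}|^2\lesssim\|v\|^2.$$
For $\ell=h$ this is immediate.

**Column cells.** Put
$$\Gamma_{t,b,\ell}^2=\Delta_{t,b}^2+2^\ell\sum_{n:\,(t,b)\in\Omega_{n,\ell}}\big(|d_{n,\ell}-d'_{n,\ell}|^2+\eta_{n,b}^2\big).$$
Then $\mathbb E_{t,b}\Gamma^2\lesssim\|v\|^2$. Each bid changes by at most $2\Gamma$, so the amplitude changes by at most $4\Gamma$.

If the winners differ, or the common winner has different types, both amplitudes are at most $4\Gamma$. Otherwise the relation is the same, and its winner $n$ satisfies $a/r_n\le2^{\ell/2}$ and $a/r_{p_j}\le\mu_{t,p_j}$. The right side of (7) is then $\tilde O(\Gamma)$.

Summing squares over all cells and dividing by $N^2$ proves Proposition 2. ∎

## Appendix C. Proofs for the Inversion

We drop the factor $c_m$, which affects only polylogarithmic terms. The large least-squares problems below have condition number $\tilde O(1)$ and fast matrix-vector products. Gradient descent solves each to relative error $\xi$ in $\tilde O(\log(1/\xi))$ iterations.

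### Recovering one column

**Lemma 6.** *From data within $\delta$ of $\Pi(v)$, a randomized algorithm computes $\tilde v$ in time $\tilde O(N\log(1/\xi))$ such that*
$$\mathbb E\min_\theta\|v-\mathrm e(\theta)\tilde v\|^2\lesssim\delta^2+\xi^2\|v\|^2.$$

*Proof.* Let $r=\|v\|$ and $z=F'v$. Undo the normalization by $\sqrt{T'}$, and let $\hat r$ and $\hat z_k$ be the measured values of $r$ and $|z_k|$. Write $\mathrm{err}_k$ and $\mathrm{err}_{kk'}$ for the absolute errors at vertices and edges.

Let $X_0$ be the set of vertices with $\hat z_k\notin[\hat r/2,P\hat r]$, for a sufficiently large $P\lesssim1$. Return zero if $\hat r\le0$ or $|X_0|>T'/100$. When $\delta<r/80$, neither happens, by Lemma 1 and Markov's inequality. So returning zero costs only $O(\delta)$.

Otherwise start from $X=X_0$, and repeatedly add any vertex with more than $d_0/4$ neighbors in $X$. If $|X|$ reached $2|X_0|>0$, the average degree inside $X$ would exceed $d_0/4$. The eigenvalue bound limits it to $d_0(1/50+1/10)$. Hence the complement $Y$ of the final set has at least $0.98T'$ vertices.

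Consider the random walk on $Y$ that stays put whenever it would leave $Y$. Its matrix $\mathsf P$ is symmetric, with nontrivial eigenvalues of modulus at most $1/10+1/4$. For some $j=O(\log N)$, all entries of $\mathsf P^j$ are at least $1/(2|Y|)$.

Let $\hat{\mathsf P}$ be obtained by multiplying each edge entry by the measured phase of $z_k\overline{z_{k'}}$. Choose $k_0\in Y$ uniformly and compute
$$\hat u_k=\hat{\mathsf P}^j(k,k_0)/\mathsf P^j(k,k_0).$$
This is the conditional mean of the product of measured phases along a walk from $k$ to $k_0$.

By (1), an edge of $Y$ has phase error at most $4(\mathrm{err}_{kk'}+\mathrm{err}_k+\mathrm{err}_{k'})/\hat r$. Errors add along the walk, and the walk is stationary. Therefore
$$\hat r^2\,\mathbb E_{k_0,k}\big|\hat u_k-\operatorname{ph}z_k\,\overline{\operatorname{ph}z_{k_0}}\big|^2\lesssim\delta^2.$$
It follows that $(\hat z_k\hat u_k)_{k\in Y}$ approximates $\overline{\operatorname{ph}z_{k_0}}\,F'v$ on $Y$ with expected mean square error $\tilde O(\delta^2)$. Lemma 1 gives $\sum_{k\in Y}|(F'w)_k|^2\ge T'\|w\|^2/2$ for every $w$. Least squares on $Y$ now yields $\tilde v$. ∎

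### Recovering the pivots of one chart

**Lemma 7.** *Consider the pivots of positive weight in a known chart. Suppose that for every such depth $i$, every $R$ and every $q\in\mathcal B_{i,R}$, we have a number $\beta_{i,R,q}$ with*
$$(W_i/R)\,|\beta_{i,R,q}-\langle q,\phi\rangle|_{\mathbb T}\le\delta.$$
*Without knowing $\delta$, one can compute $\psi$ in time $\tilde O(1)$ such that, for some $\theta$,*
$$\sum_jW_j^2\,|\psi_{p_j}-\phi_{p_j}-p_j\theta|_{\mathbb T}^2\lesssim\delta^2.$$

*Proof.* We may assume $\delta>0$. The *misfit* of $\psi$ is the maximum of $(W_i/R)|\beta_{i,R,q}-\langle q,\psi\rangle|_{\mathbb T}$ over all data.

**Finding a small misfit.** Put $\tau=P\delta$ for a sufficiently large $P\lesssim1$. Call $(i',R')$ *reliable* if $W_{i'}/R'\ge\tau$. Other pairs contribute at most $\tau$ to any misfit. If no pair is reliable, $\psi=0$ suffices.

Otherwise let $i$ be the largest index with $W_i\ge\tau$, and let $R$ be the least power of two that is at least $\min(2W_i/\tau,2N)$. By (3), every reliable pair satisfies $c_{ii'}R'\le R$. Since $\|q\|_{(i)}=c_{ii'}\|q\|_{(i')}$, its list lies in $\mathcal L_{i,R}$ and has $\|q\|_{(i)}\lesssim R$.

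Apply Lemma 3 at $(i,R)$, where $\zeta=\delta R/W_i\le4/P$, to obtain $\psi^0$. On every reliable list, $|\Lambda(q)|\le1/4$, and the data error is at most $1/8$. Thus the representative of $\beta_{i',R',q}-\langle q,\psi^0\rangle$ in $[-1/2,1/2)$ equals the signed data error minus $\Lambda(q)$, as a real number.

Fit a linear functional to these representatives by least squares with weights $W_{i'}/R'$. This problem has size $\tilde O(1)$ and is solved exactly. The candidate $-\Lambda$ has residual $\tilde O(\delta)$, so adding the fitted functional to $\psi^0$ gives misfit $\tilde O(\delta)$.

There are only $\tilde O(1)$ possibilities for the reliable set and for $(i,R)$. Try them all and keep the candidate $\psi$ of least misfit.

**Small misfit implies alignment.** Let $\vartheta=\psi-\phi$. On all lists, $(W_i/R)|\langle q,\vartheta\rangle|_{\mathbb T}\le\delta'$ for some $\delta'\lesssim\delta$. Put $\|q\|_W=\sum_j|q_{p_j}|/W_j$. We claim that every relation on these pivots satisfies
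$$|\langle q,\vartheta\rangle|_{\mathbb T}\lesssim\delta\,\|q\|_W.\tag8$$

By (∗), we may assume $0<\|q\|_1\le2N$. Let $p_i$ be the last pivot in the support of $q$. By (3),
$$1\le\|q\|_{(i)}\le\min\{2N,\ 3W_i\|q\|_W\}.$$
Choose a scale with $\|q\|_{(i)}\le R\le2\|q\|_{(i)}$, and put $\zeta=\delta'R/W_i\le6\delta'\|q\|_W$. If $\zeta>1/(16s)$, then (8) is trivial. Otherwise the zero data are exact for the phases $0$ and $\zeta$-accurate for $\vartheta$. Applying Lemma 3 to both gives $|\langle q,\vartheta\rangle|_{\mathbb T}\le\zeta$. This proves (8).

Håstad's theorem [22] states that, for a full lattice in a $d$-dimensional Euclidean space and any point $y$, some nonzero dual vector $q$ satisfies
$$|\langle q,y\rangle|_{\mathbb T}/\|q\|\ \ge\ (\text{distance from }y\text{ to the lattice})/(6d^2+1).$$
Give the real pivot phases the norm $(\sum_jW_j^2\vartheta_{p_j}^2)^{1/2}$, and take the quotient by the line spanned by $(p_j)_j$. The dual of the projected integer lattice is the lattice of relations, and its norm is at least $\|q\|_W/\sqrt s$. Håstad's theorem and (8) give the conclusion. The case of at most one pivot is trivial. ∎

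### Proof of Theorem 1

**Step 1: Columns.** Apply Lemma 6 to every column to obtain $\tilde x$. There are unknown phases $\phi$ with
$$\mathbb E\|x-\tilde x^\phi\|^2\lesssim\|y-\Phi(f)\|^2+\xi^2\|f\|^2.\tag9$$
Condition on $\tilde x$. From here on, all norms, types, gates and amplitudes are those of $\tilde x$, and are therefore known. Zero columns are ignored.

**Step 2: Removing the sketch.** The vector $\Psi(\tilde x^\phi)$ has the same support as $\Psi(\tilde x)$. Solve the least-squares problem for $S$ on that support. By Lemma 4 and Appendix B, this recovers $\Psi(\tilde x^\phi)$ with error
$$\delta\lesssim\|y-\Phi(f)\|+\|x-\tilde x^\phi\|+\xi\|f\|.\tag{10}$$
Let $\delta_t^2$ be $N$ times the squared error on the cells of chart $t$. In each family, $\mathbb E_t\delta_t^2\lesssim\delta^2$.

On any set of cells carrying the same relation $q$, the vector $\Psi(\tilde x^\phi)$ equals $\mathrm e(\langle q,\phi\rangle)\Psi(\tilde x)$. We estimate $\langle q,\phi\rangle$ by the phase of the inner product of the recovered subvector with the known one. By (1), the phase error times the norm of the subvector is at most the error on those cells.

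In a good chart, at least half the bundles give an open cell for each listed relation. This supplies the data of Lemma 7 with error $\tilde O(\delta_t)$. The columns served by $t$ occupy disjoint subvectors of norm $\gtrsim r_n/\sqrt N$. They give estimates $\beta_{t,n}$ with
$$\sum_{n\text{ served by }t}r_n^2\,|\beta_{t,n}-\langle q(t,n),\phi\rangle|_{\mathbb T}^2\lesssim\delta_t^2.\tag{11}$$

We also need one bound on the propagation of errors. In a good chart, $\sigma_j\le GW_j$, and $\varepsilon_{nj}\ne0$ implies $n\in U_j$. Hence, for any phases $\vartheta$,
$$\sum_nr_n^2\Big|\sum_j\varepsilon_{nj}\vartheta_{p_j}\Big|_{\mathbb T}^2\lesssim\sum_jW_j^2|\vartheta_{p_j}|_{\mathbb T}^2\le\sum_n\mu_{t,n}^2r_n^2|\vartheta_n|_{\mathbb T}^2.\tag{12}$$
By Lemma 2, the average of the right side over charts is $\tilde O(\sum_nr_n^2|\vartheta_n|_{\mathbb T}^2)$.

**Step 3: Phases within a class.** Say that $t$ *covers* $t'$ if it serves every nonzero pivot of $t'$. By Lemma 5, a random pair fails this test with probability at most $13\gamma s_0=0.065$. By Markov's inequality, at least half the charts are good and cover at least three quarters of all charts. Choose $t$ uniformly among them.

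Apply Lemma 7 to $t$, obtaining $\psi$ with an associated unknown angle $\theta_V$. For each column served by $t$, put
$$\phi_n^{(1)}=\beta_{t,n}+\sum_j\varepsilon_{nj}\psi_{p_j}.$$
Let $\vartheta_n=\phi_n^{(1)}-\phi_n-n\theta_V$ on these columns, and $\vartheta_n=0$ elsewhere. By (11) and (12), $\sum_nr_n^2|\vartheta_n|_{\mathbb T}^2\lesssim\delta_t^2$.

For each nonzero column $n\in V$, at least half the charts both serve $n$ and are covered by $t$. Choose one such $t'$ uniformly. With the pivots and signs of $t'$, put
$$\phi_n^{(2)}=\beta_{t',n}+\sum_j\varepsilon_{nj}\phi_{p_j}^{(1)}.$$
Each chart is chosen with probability at most $2/T$. Averaging (11) and (12) over $t'$, and then averaging over $t$, gives
$$\mathbb E\sum_{n\in V}r_n^2\,|\phi_n^{(2)}-\phi_n-n\theta_V|_{\mathbb T}^2\lesssim\delta^2.\tag{13}$$

**Step 4: Aligning the classes.** Choose a good global chart uniformly and independently. Apply Lemma 7 to obtain $\psi$, with associated angle $\theta$. Put
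$$\hat\phi_n=\phi_n^{(2)}+\sum_j\varepsilon_{nj}\big(\psi_{p_j}-\phi_{p_j}^{(2)}\big).$$
Let $\vartheta_n$ now denote the errors in (13), and let $\vartheta'_{p_j}=\psi_{p_j}-\phi_{p_j}-p_j\theta$. The representation of $n$ stays within its class, so $\theta_V$ cancels:
$$\hat\phi_n-\phi_n-n\theta=\vartheta_n+\sum_j\varepsilon_{nj}(\vartheta'_{p_j}-\vartheta_{p_j}).$$
Lemma 7, (12) and (13) give $\mathbb E\operatorname{dist}(\tilde x^{\hat\phi},\tilde x^\phi)^2\lesssim\delta^2$.

Return $\tilde x^{\hat\phi}$ together with the measured $x_0$. Discard the padded coordinates, which cannot increase the distance to $f$. Combining (9) and (10), and shrinking $\xi$ by a polylogarithmic factor, proves the error bound.

Steps 1 and 2 cost $\tilde O(N^2\log(1/\xi))$. Determining service and coverage costs $\tilde O(N^2)$, which also bounds the remaining work. ∎

## Appendix D. Proof of the Lower Bound

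Here let $N=N_m\asymp\sqrt m$ be large, and put $k=\lceil16\ln N\rceil$. Choose frequencies $p_1,\dots,p_k$ independently and uniformly from $\{1,\dots,N\}$. A fixed nonzero $q\in\mathbb Z^k$ satisfies $\sum_jq_jp_j=0$ with probability at most $1/N$.

For a small constant $c>0$, fewer than $N$ integer vectors have $\|q\|_1\le ck$. We can therefore fix frequencies whose nonzero relations all have $\|q\|_2^2\ge\|q\|_1>ck$. In particular, the frequencies are distinct.

For $\phi\in\mathbb T^k$, let $f_\phi$ have columns $x_{p_j}=(\mathrm e(\phi_j),0,\dots,0)$, with all other columns zero. The map $g(\phi)=\Phi(f_\phi)$ is $2\pi$-Lipschitz in each coordinate. By invariance, its Fourier series is supported on relations. Parseval's identity gives
$$\mathbb E\|g-\mathbb Eg\|^2\le\frac1{4\pi^2ck}\sum_j\mathbb E\|\partial_jg\|^2\le\frac1c.$$

Take independent uniform $\phi,\phi'$. For fixed $\theta$, the quantity $\|f_\phi-R_\theta f_{\phi'}\|^2$ is a sum of $k$ independent variables in $[0,4]$, each of mean 2. By Hoeffding's inequality, it is below $k$ with probability at most $e^{-k/8}\le N^{-2}$.

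Take a union bound over $20N$ equally spaced angles. Moving $\theta$ to the nearest of these angles moves the image by at most $\pi\sqrt k/20$. Hence $\mathbb E\operatorname{dist}(f_\phi,f_{\phi'})^2\ge k/8$, and
$$\frac k{8A^2}\le\mathbb E\|g(\phi)-g(\phi')\|^2\le\frac2c.$$
This proves Proposition 3. ∎
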